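\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\g}{\mathfrak g}
\newcommand{\s}{\mathfrak s}
\newcommand{\q}{\mathfrak q}
\newcommand{\n}{\mathfrak n}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}

\title{\LARGE\bf Which Lie Groups Admit Globally Contracting Feedback\\ with Linear Control Effort?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the connected Lie groups on which a smooth feedback can be globally contracting, when the metric is uniformly bounded in the left-invariant frame and the drift and control effort grow at most linearly. The group must be contractible, and some element of its triangular model must act on the derived algebra with positive eigenvalues. On these groups we construct a robust tracking controller for the fully actuated kinematic plant and references of bounded speed. On every other contractible group, the cost of certifying a ball grows polynomially or exponentially with its radius, and the roots of the model decide which. The algebraic obstruction persists for hybrid and dynamic controllers. If the feedback Jacobian must also be bounded, as in robust contraction certificates that weight the input, a left-invariant plant can be certified globally only on a vector group. As a case study, we bound the region that such certificates can cover for a quadrotor.
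\end{abstract}

\section{INTRODUCTION}

Contraction theory proves that trajectories converge to one another by studying their linearizations \cite{LS}. Control contraction metrics (CCMs) turn this into a design method \cite{MS}, and robust CCMs bound the $\mathcal L_\infty$ gain from disturbances to tracking errors \cite{Zhao}. These designs integrate a differential gain along a geodesic. Learning-based designs avoid the geodesic by training an explicit feedback whose Jacobian satisfies the contraction inequality \cite{Sun,HCD}. Building on \cite{Wu}, Lo, Qian and Liu \cite{Lo} formulate such a robust certificate on Lie groups and propose conditions for its existence.

One obstruction to a global certificate is well known. A contraction region is contractible \cite{SB,HC}, so it cannot contain $SO(3)$, and hybrid feedback is used instead \cite{MST}. This says nothing about groups diffeomorphic to $\R^q$. Among those, the groups with a nonpositively curved left-invariant metric \cite{AW} are contracted by the gradient flow of the squared distance. We are not aware of an earlier criterion for the remaining groups.

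The closest results come from geometric group theory. The Heisenberg group and Sol contain loops that are expensive to fill, which prevents efficient contraction \cite{Ep,Gr}. Cornulier and Tessera \cite{CT} decide which Lie groups fill loops with polynomial area, using convexity conditions on roots that go back to work on finite presentations \cite{Ab}. The groups on our positive side are essentially their tame groups, which are known to be Lipschitz 1-connected \cite{Cohen}. Loops do not settle our question. The group $\R^3\rtimes\R^2$ of \cite[\S1.5.2]{CT} fills loops with quadratic area, yet is exponentially expensive to certify. Nor does filling loops produce a contracting vector field. Our contributions are the following.

\begin{enumerate}
\item We classify the Lie groups that carry a globally contracting feedback with linear effort, for a uniformly bounded metric and a drift of linear growth. On all contractible groups, we decide whether the cost of certifying a ball is bounded, polynomial or exponential (Theorem~\ref{th:main}). On these same groups of bounded cost, the fully actuated kinematic plant robustly tracks references of bounded speed, with a metric that depends on the reference.
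\item On every connected Lie group, the same algebraic condition decides whether contraction up to a bounded error is possible with linear effort, for controllers of any kind (Theorem~\ref{th:coarse}).
\item For group-affine plants, a global certificate with bounded gain forces all open-loop modes that do not decay to be Killing fields. On contractible groups this is sufficient when those modes are directly actuated (Theorem~\ref{th:gain}).
\end{enumerate}

\textit{Notations:} $G$ is a connected Lie group of dimension $q$, with identity $o$ and Lie algebra $\g$. An inner product on $\g$ defines a left-invariant distance $d$. We write $|x|=d(o,x)$ and $B_R=\{|x|<R\}$. The left translate of $v\in\g$ is $xv$, and $dF(v)$ is the derivative of $F$ along $xv$. Metrics are written as matrices in this frame, with $|v|_M^2=v^\top Mv$. We write $\langle A\rangle=A+A^\top$, and $L_X$ for the Lie derivative. Positive constants $c,C$ may change from line to line. They never depend on the radii $R$ and $r$.

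\section{Problem Statement and Preliminaries}

Consider a smooth control-affine system on $G$,
\begin{equation}\label{sys}
\dot x=x\big(f(x)+E(x)u+E_w(x)w\big),
\end{equation}
with input $u$ and disturbance $w$. The simplest case is the fully actuated \emph{kinematic plant}
\begin{equation}\label{kin}
\dot x=x(u+w),\qquad u,w\in\g .
\end{equation}
Given a nominal solution $(x^*,u^*,w^*)$, the controller is $u=u^*+k(x,x^*)$, where $k$ is $C^1$ and $k(x,x)=0$. Let $K$ be the differential of $k$ in $x$. With $\delta x=xv$, an equation $\dot x=xF(x)$ has the linearization
\begin{equation}\label{var}
\dot v=dF(v)-[F,v].
\end{equation}
Write the linearized closed loop as $\dot v=\mathcal Av+E_w\delta w$, with output $\delta z=\mathcal Cv$. The certificate of \cite{Lo} consists of a metric with $\underline mI\preceq M\preceq\overline mI$ and constants $\lambda>0$, $\alpha\ge\mu>0$ such that
\begin{gather}
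\begin{bmatrix}\dot M+\langle M\mathcal A\rangle+2\lambda M&ME_w\\E_w^\top M&-\mu I\end{bmatrix}\preceq0,\label{R1}\\
\mathcal C^\top\mathcal C\preceq2\lambda\alpha M.\label{R2}
\end{gather}
By \cite[Prop.~1]{Lo}, it implies
\begin{equation}\label{tube0}
|z-z^*|^2\le\alpha^2\|w-w^*\|_{\mathcal L_\infty}^2+2\lambda\alpha\overline m\,d(x(0),x^*(0))^2.
\end{equation}

Suppose that $z$ contains $u$ with weights at least $\varrho>0$, as in the case study of \cite{Lo}. Then \eqref{R2} gives
\begin{equation}\label{gain}
\varrho^2|Kv|^2\le2\lambda\alpha|v|_M^2.
\end{equation}
We say that $k$ has \emph{bounded gain} if $K$ is bounded. The guarantee \eqref{tube0} at $t=0$ already requires the weaker bound $|k(x,x^*)|\le Cd(x,x^*)$, which we call \emph{linear effort}.

Our necessary conditions use only the \emph{regulation problem} $x^*=o$, $u^*=0$, $w=0$, with $f(o)=0$. Any equilibrium takes this form after a left translation and a shift of the input.

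\begin{definition}\label{def:con}
A $C^1$ vector field $X$ with $X(o)=0$ is \emph{contracting} on an open forward-invariant set $\Omega\ni o$ if $L_XM\preceq-2\lambda M$ on $\Omega$, for some $\lambda>0$ and some $C^1$ metric with $0\prec\underline mI\preceq M\preceq\overline mI$. A feedback is \emph{globally contracting} if its closed loop for the regulation problem is contracting on $G$.
\end{definition}

This is the upper-left block of \eqref{R1}. With $\kappa=(\overline m/\underline m)^{1/2}$, the flow of $X$ satisfies
\begin{equation}\label{flow}
\|D\varphi_t\|\le\kappa e^{-\lambda t},\qquad|X(\varphi_tx)|\le\kappa e^{-\lambda t}|X(x)|,
\end{equation}
since $X(\varphi_tx)=D\varphi_tX(x)$. If $\Omega=G$, the flow is therefore forward complete and contracts $G$ to $o$. Then $G$ has no nontrivial compact subgroup and is diffeomorphic to $\R^q$ \cite{Iw}.

\begin{assumption}\label{as}
$E$ is bounded and $|f(x)|\le C|x|$.
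\end{assumption}

Under this assumption, linear effort gives $|X(x)|\le C|x|$. Certificates are trained on bounded sets, so we also measure their cost on balls.

\begin{definition}
$\Theta(R)$ is the infimum of all $\kappa\ge1$ for which some field $X$ is contracting on some $\Omega\supset B_R$, with $\lambda=1$, with $\overline m/\underline m\le\kappa^2$, and with $|X|\le\kappa R$ on $B_R$.
\end{definition}

\subsection{Preliminaries}

A \emph{triangulable} group is a closed connected group of real upper triangular matrices. Its exponential map is a diffeomorphism. We use three known facts.

\textit{(F1)} Every connected Lie group is quasi-isometric to a triangulable group $S$ \cite[Lemma~6.7]{Co08}. That is, there are maps in both directions that increase distances at most by $d\mapsto Cd+C$ and are mutually inverse up to bounded error.

\textit{(F2)} A contractible Lie group is isometric to a simply connected solvable group, and the latter is isometric to a triangulable group, each time for suitable left-invariant Riemannian metrics \cite{CK,GW}.

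Isometries preserve Levi-Civita connections, whose coefficients are constant in left-invariant frames. So (F2) gives a diffeomorphism $\Psi:G\to S$ with $\Psi(o)=o$ whose differential, in these frames, is bounded and has bounded inverse and bounded first derivatives. We fix $S$ as in (F2) if $G$ is contractible, and as in (F1) otherwise, and call it the \emph{triangular model} of $G$. Our results hold for every such choice.

Let $\q$ be a Cartan subalgebra of the Lie algebra $\s$ of $S$. It is nilpotent, and
\[
\s=\q\oplus\bigoplus_{\beta\in W}\s_\beta,\qquad W\subset\q^*\setminus\{0\},
\]
where $\ad_A-\beta(A)$ is nilpotent on $\s_\beta$ for all $A\in\q$. The \emph{roots} $\beta$ are diagonal entries of the adjoint representation. Hence they extend to linear forms on $\s$ that vanish on $[\s,\s]$, and to homomorphisms $S\to\R$. The spaces $\s_\beta$ generate a nilpotent ideal $\n\subset[\s,\s]$, the stable term of the lower central series. Put $N=\exp\n$ and $Q=\exp\q$.

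\textit{(F3)} In $S$, we have $|\exp Y|\le C\log(2+|Y|)$ for all $Y\in\n$ \cite{Gu80,Os}.

\begin{definition}
$S$ has \emph{type III} if $0$ lies in the convex hull of $W$. Otherwise, it has \emph{type I} if $\q$ is abelian and \emph{type II} if $\q$ is not.
\end{definition}

In types I and II, some $H\in\q$ has $\beta(H)>0$ for every root. Then $\n=\bigoplus\s_\beta$, $S=N\rtimes Q$ and $[\s,\s]=[\q,\q]\oplus\n$. Thus type I means exactly that
\begin{equation}\label{crit}
\text{some $\ad_H$ has only positive eigenvalues on $[\s,\s]$.}
\end{equation}

\section{Existence of Contracting Feedback on Lie Groups}

This section contains the main results. Bounded gain is treated first. For linear effort, we then give a construction and two obstructions, which together cover every group.

\subsection{Feedback with bounded gain}

A bounded gain cannot compensate for a large open-loop sensitivity.

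\begin{lemma}\label{lem:open}
Suppose the closed loop is contracting on $\Omega$ and $|EKv|_M\le L|v|_M$ there. Along a closed-loop solution in $\Omega$, the linearization with $\delta u=0$ amplifies vectors by at most $\kappa e^{L\tau}$ over time $\tau$.
\end{lemma}
\begin{proof}
This linearization is $\dot v=(\mathcal A-EK)v$, so $\frac d{dt}|v|_M\le(L-\lambda)|v|_M$.
\end{proof}

The plant is \emph{group-affine} \cite{BB} if $E$ is constant and the flow $\Phi_t$ of the drift consists of automorphisms. Then $D\Phi_t(o)=e^{t\D}$ for a derivation $\D$ of $\g$. Split $\g=\g_-\oplus\g_+$ according to the eigenvalues of $\D$ with negative and with nonnegative real part. Both summands are subalgebras. We call $\g_+$ \emph{Killing} if some inner product on $\g$ makes $\ad_Y$ skew for all $Y\in\g_+$. Assumption~\ref{as} is not needed in this subsection.

\begin{theorem}\label{th:gain}
If a group-affine plant has a globally contracting feedback with bounded gain, then $G$ is contractible and $\g_+$ is Killing. These two conditions imply $[\g,\g]\subset\g_-$. Conversely, if they hold and $\g_+\subset\operatorname{range}E$, then such a feedback exists, with constant $K$ and $M$.
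\end{theorem}

\begin{proof}
\textit{Step 1: the drift nearly contracts.} Contractibility was noted above. Let $y(t)$ be the solution from $o$ driven by the input that the closed loop applies along $\varphi_t(x)$. Since $\Phi_t$ are automorphisms, $\varphi_t(x)=\Phi_t(x)y(t)$, and the linearization with $\delta u=0$ has transition matrix $\Ad_{y(t)^{-1}}e^{t\D}$. By Lemma~\ref{lem:open} and \eqref{flow}, for each $\varepsilon>0$ there are $T$ and $C_T$ such that every $x$ satisfies
\begin{equation}\label{dec}
\Phi_T(x)=x'g,\qquad|x'|\le\varepsilon|x|,\qquad\|\Ad_g\|\le C_T,
\end{equation}
with $x'=\varphi_T(x)$ and $g=y(T)^{-1}$.

The homomorphism $\delta=\log\det\Ad$ is invariant under $\Phi_T$. Let $c_0=|d\delta|$, attained at a unit vector $Y$. Applying \eqref{dec} to $x=\exp(RY)$ gives $c_0R\le\varepsilon c_0R+q\log C_T$ for all $R$. So $c_0=0$ and $\det\Ad=1$. The matrices $\Ad_g$ in \eqref{dec} therefore lie in a compact subset of the closure $\mathsf A$ of $\Ad(G)$ in $GL(\g)$.

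Give the connected group $\mathsf A$ a left-invariant Riemannian metric, with distance $|h|_{\mathsf A}$ from the identity. Its closed ball of radius $2$ is covered by finitely many unit balls centered in $\Ad(G)$. Write $h\in\mathsf A$ as a product of elements of length at most $1$, and apply this covering repeatedly from the left. This gives $h=\Ad_xb$ with $|b|_{\mathsf A}\le1$ and $|x|\le C(1+|h|_{\mathsf A})$.

Put $c_t(h)=e^{t\D}he^{-t\D}$, so that $c_t(\Ad_x)=\Ad_{\Phi_tx}$. The map $\Ad:G\to\mathsf A$ is Lipschitz. For small $\varepsilon$, \eqref{dec} thus yields $|c_Th|_{\mathsf A}\le\frac12|h|_{\mathsf A}+C'$, and hence
\begin{equation}\label{abs}
\limsup_{i\to\infty}|c_{iT}h|_{\mathsf A}\le2C'\qquad\text{for all }h\in\mathsf A.
\end{equation}

\textit{Step 2: $\g_+$ is Killing.} By \eqref{abs}, the linear flow $c_t$ has bounded forward orbits on the span of $\mathsf A$, which contains $\ad\g$. For $Y\in\g_+$, the orbit $c_t(\ad_Y)=\ad_{e^{t\D}Y}$ is bounded and has no decaying modes. So $\ad_Y$ is a sum of eigenvectors of $[\D,\cdot]$ with purely imaginary eigenvalues. Such sums form a unital matrix algebra, which therefore contains the group generated by the $e^{\ad_Y}$, $Y\in\g_+$. Each element $h$ of this algebra is a limit point of its own sequence $c_{iT}h$. By \eqref{abs}, this group has compact closure $\mathsf T$, so it preserves an inner product.

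\textit{Step 3: consequences and converse.} Suppose $G$ is contractible and $\g_+$ is Killing, so that $\mathsf T$ is compact. Then $\g_+$ is the sum of an abelian algebra and a compact semisimple one. The latter would generate a compact subgroup of $G$, so $\g_+$ is abelian and $\mathsf T$ is a torus. The automorphism group of a torus is discrete, so $c_t$ fixes $\mathsf T$ pointwise. Thus $\ad\g_+$ commutes with $\D$ and preserves $\g_-$. This gives $[\g,\g]\subset\g_-$.

The projection $\Pi:\g\to\g_+$ along $\g_-$ now integrates to a homomorphism $a:G\to\g_+$. If $\g_+\subset\operatorname{range}E$, choose $k$ linear in $a$ with $Ek=-c\,a(x)$. The linearization is $\dot v=(\D-c\Pi+c\ad_a)v$. For large $c$, the matrix $\D-c\Pi$ is Hurwitz, and it commutes with $\mathsf T$. Average a Lyapunov matrix for it over $\mathsf T$. The result $M$ is still a Lyapunov matrix, and $\langle M\ad_a\rangle=0$.
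\end{proof}

\begin{corollary}\label{cor}
If $f$ and $E$ are constant, a globally contracting feedback with bounded gain can exist only on the vector group $\R^q$.
\end{corollary}
\begin{proof}
After the shift of the input, $f=0$. Then $\D=0$ and $\g_-=0$, so $G$ is abelian and contractible.
\end{proof}

\textit{Remark:} The existence conditions of \cite[Prop.~3]{Lo} concern only unactuated directions, so they hold vacuously for \eqref{kin}. By Corollary~\ref{cor}, that proposition cannot hold globally on any nonabelian group when $z$ contains $u$. A gain that can be integrated along paths need not be the Jacobian of a feedback.

\subsection{Construction of feedback with linear effort}

Giving up \eqref{R2} while keeping a guarantee of the form \eqref{tube0} admits many more groups.

\begin{proposition}\label{pr:build}
Let $G$ be contractible with a model of type I. There are smooth maps $F:G\times G\to\g$ and $M(x,x^*)$, with $|F|\le Cd(x,x^*)$ and $0\prec\underline mI\preceq M\preceq\overline mI$, that have the following property. For all $\lambda,\bar u>0$ there is $c$ such that \eqref{kin} with $u=u^*+cF(x,x^*)$ satisfies \eqref{R1}, with $\mu=\overline m$, whenever $|u^*|,|w^*|,|w|\le\bar u$. For these references and every bounded $w$,
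\begin{equation}\label{tube}
d(x,x^*)\le\kappa e^{-\lambda t}d(x(0),x^*(0))+\frac\kappa\lambda\|w-w^*\|_{\mathcal L_\infty}.
\end{equation}
\end{proposition}

\begin{proof}
We first work on $S$. As in the filling arguments of \cite{Gr,CT}, distant states move along $H$ until their $N$-component is small. They then return through a region where $\Ad_{y^{-1}}$ is bounded.

\textit{Step 1: coordinates.} Choose $H\in\q\setminus\{0\}$ with $\beta(H)>1$ for all roots, and put $D=\ad_H|_\n$. Choose the inner product so that $\q\perp\n$, $|H|=1$ and $Y^\top DY\ge|Y|^2$ on $\n$. Fix $\gamma\ge1$ with $|[Y,Z]|\le\gamma|Y||Z|$ on $\s$.

Write $y=\exp(a)n$ with $a\in\q$, $n\in N$, and put
\[
\zeta=\Ad_{y^{-1}}H-H=\Ad_{n^{-1}}H-H\in\n .
\]
For $n=\exp Y$, this is $DY$ plus iterated brackets of $Y$ with $DY$. Solving along the lower central series of $\n$ shows that $n\mapsto\zeta$ is a diffeomorphism. Along $yv$ we have
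\begin{equation}\label{frame}
\dot a=v_\q,\qquad\dot\zeta=-[v_\q,\zeta]+(D+\ad_\zeta)v_\n ,
\end{equation}
and $D+\ad_\zeta$ is conjugate to $D$. So the left-invariant frame and the coordinate frame of $(a,\zeta)$ differ by an invertible matrix that depends only on $\zeta$.

Write $a=sH+b$ with $b\perp H$. Let $\ell(a)=(1+|a|^2)^{1/2}$ and
\[
\nu=\gamma(\ell(b)-1)-s,\qquad\rho=\log(1+|\zeta|^2+e^\nu).
\]
By \eqref{frame}, $|d\rho|\le C$ everywhere, and
\begin{equation}\label{Hrho}
d\rho(H)=-e^{-\rho}(2\zeta^\top D\zeta+e^\nu)\le-\tfrac12\quad\text{if }\rho\ge3.
\end{equation}
On $\{\rho\le7\}$, both $\zeta$ and $\Ad_{y^{-1}}$ are bounded. Indeed, $n$ is bounded there and $s\ge\gamma|b|-\gamma-7$. If $s\ge0$, then $e^{-\ad_a}$ has norm at most $e^{-s+\gamma|b|}$ on $\n$. If $s<0$, then $a$ is bounded.

\textit{Step 2: the outer field.} On $\{\rho\ge3\}$ let
\[
X_1=y(-a+UH),\qquad U=c_1(\ell(a)+2\rho).
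\]
For large $c_1\ge\gamma+1$, \eqref{Hrho} gives $X_1\rho\le C|a|-U/2\le-\ell(a)$. It also gives $dU(H)\le0$, and $dU$ is bounded. Write $v=v_sH+v_b+v_\n$. By \eqref{var},
\begin{gather*}
\dot v_b=-v_b,\qquad\dot v_\n=[a,v_\n]-UDv_\n,\\
\dot v_s=(-1+dU(H))v_s+dU(v_b+v_\n).
\end{gather*}
This system is triangular. Each diagonal block contracts at rate at least $1$, and the coupling is bounded. For small $\varepsilon$, the metric $M_1=|v_b|^2+|v_\n|^2+\varepsilon v_s^2$ therefore satisfies $L_{X_1}M_1\preceq-M_1$.

\textit{Step 3: the inner field.} On $\{\rho\le7\}$ define $X_0$ by
\[
\dot s=-s,\qquad\dot b=-2b,\qquad\dot\zeta=-\ell(a)\zeta .
\]
Its linearization is again triangular, with bounded coupling $\zeta\,d\ell(\delta a)$. So $M_0=|\delta a|^2+\varepsilon|\delta\zeta|^2$ satisfies $L_{X_0}M_0\preceq-M_0$ for small $\varepsilon$. Since $|b|^2/\ell(b)\ge\ell(b)-1$,
\[
X_0e^\rho\le-2\ell(a)|\zeta|^2-e^\nu\big(\gamma(\ell(b)-1)+\nu\big).
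\]
Let $3\le\rho\le7$. If $|\zeta|^2\ge9$, the right side is at most $-18\ell(a)+1$. Otherwise $2\le\nu\le7$, and then $\ell(a)\le C(\gamma(\ell(b)-1)+\nu)$. In both cases $X_0\rho\le-c\,\ell(a)$.

\textit{Step 4: gluing.} Let $\chi(\rho)\in[0,1]$ be smooth, equal to $0$ for $\rho\le4$ and to $1$ for $\rho\ge5$. Let $\vartheta(\rho)$ be smooth and nondecreasing, with $\vartheta'=0$ outside $[3,6]$ and $\vartheta'\ge1$ on $[4,5]$. Put
\[
X=(1-\chi)X_0+\chi X_1,\qquad M'=(1-\chi)M_0+\chi M_1,
\]
and $M=e^{c_2\vartheta}M'$. Then $X\rho\le-c\,\ell(a)$ for $3\le\rho\le6$, and
\[
L_XM=e^{c_2\vartheta}\big(L_XM'+c_2\vartheta'(X\rho)M'\big).
\]
The second term is never positive. Outside $\{4\le\rho\le5\}$ we have $L_XM'\preceq-M'$. Inside, use the coordinates $(a,\zeta)$. There $X$ and its first derivatives are $O(\ell(a))$, while $M'$, its inverse and its first derivatives are bounded. So $L_XM'\preceq C\ell(a)M'$ there. For large $c_2$ we obtain $L_XM\preceq-M$ on all of $S$.

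Since $a$ and $\rho$ are Lipschitz, $|X(y)|\le C(1+|y|)$. Since $\rho(o)=\log2$, we have $X(o)=0$, and so $|X(y)|\le C|y|$. The matrix of $M$ is constant for $\rho\ge6$, and is a smooth function of the bounded variables $(\zeta,\rho)$ for $\rho\le7$. It is therefore uniformly bounded above and below, with bounded derivatives along left-invariant fields. Its derivatives along right-invariant fields are bounded too, because $\Ad_{y^{-1}}$ is bounded on $\{\rho\le7\}$.

\textit{Step 5: tracking.} Evaluate the left-invariant components of $X$ and $M$ at $y=x^{*-1}x$, and pull back to $G$ by $\Psi$ in both variables. This defines $F$ and $M$. By Step~4, $M$ has bounded derivatives in $x$ and in $x^*$. The term $u^*+w$ and the motion of $x^*$ thus contribute at most $C\bar uM$, so
\[
\dot M+\langle M\mathcal A\rangle\preceq(-c+C\bar u)M\preceq-(2\lambda+1)M
\]
for large $c$. With $\mu=\overline m$, the quadratic form in \eqref{R1} is then at most $-|v-\delta w|_M^2$.

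Let $\varphi_{t,\tau}$ be the closed-loop transition map for $w=w^*$. It is $\kappa e^{-\lambda(t-\tau)}$-Lipschitz and carries $x^*(\tau)$ to $x^*(t)$. For a solution $x$ with any disturbance $w$, the curve $\tau\mapsto\varphi_{t,\tau}(x(\tau))$ joins $\varphi_{t,0}(x(0))$ to $x(t)$. Its speed is at most $\kappa e^{-\lambda(t-\tau)}|w-w^*|$. This proves \eqref{tube} and excludes finite escape.
\end{proof}

\subsection{Obstructions on groups of types II and III}

For $\Lambda\ge1$, a \emph{$\Lambda$-cone} on $B_R\subset S$ is a locally Lipschitz map $h:B_R\times[0,1]\to S$ such that $h(\cdot,0)$ is constant, $h(x,1)=x$, and
\[
\|\partial_xh\|\le\Lambda,\qquad|\partial_\tau h|\le\Lambda R\quad\text{almost everywhere}.
\]
We may assume that $h$ is smooth. To see this, extend it to be constant in $\tau$ outside $[0,1]$, convolve in exponential coordinates with a narrow even kernel, and rescale $\tau$. This changes $R$ and $\Lambda$ by bounded factors.

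The homotopy operator $P$ of the Poincar\'e lemma now gives, for every $j$-form $\omega$ on $S$ with $j\ge1$,
\begin{equation}\label{P}
\omega=dP\omega+Pd\omega,\qquad|P\omega|\le C\Lambda^jR\sup_S|\omega|
\end{equation}
on $B_R$. We apply this to forms that have no small primitive. It suffices to treat large $R$.

\begin{proposition}\label{pr:II}
If $S$ has type II, every $\Lambda$-cone on $B_R$ satisfies $\Lambda\ge cR^{1/\dim S}$.
\end{proposition}

\begin{proof}
The projection $S\to Q$ is a Lipschitz retraction, so we may replace $S$ by $Q$. Take a basis $Y_1,\dots,Y_n$ of $\q$ adapted to the lower central series. Let $s_l\ge1$ be the depth of $Y_l$, and let $\theta_l$ be the dual left-invariant forms. The forms $\theta_i$ of depth one span the Lie algebra cohomology $H^1$. There are fewer than $n$ of them, since $\q$ is not abelian.

The cohomology of $\q$ satisfies Poincar\'e duality \cite{Ko}. In particular $H^n\ne0$, so it is not generated by $H^1$. Hence $H^j\ne H^1\wedge H^{j-1}$ for some $j\ge2$. By duality there are closed left-invariant forms $\omega$ and $\omega'$, of degrees $j$ and $n-j$, such that $\omega\wedge\omega'$ is the volume form and $\omega'$ annihilates $H^1\wedge H^{j-1}$. By duality again, $\theta_i\wedge\omega'=d\sigma_i$ for some left-invariant $\sigma_i$ whenever $s_i=1$.

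In exponential coordinates, let $\chi(x)=\chi_0(x_1/r^{s_1},\dots,x_n/r^{s_n})$, where $\chi_0\ge0$ is a fixed bump function in the unit cube. The box $\{|x_l|\le r^{s_l}\}$ lies in $B_{Cr}$ \cite{Gu73}, so we take $r=R/C$. Let $V$ be its volume. The coefficient of $\partial/\partial x_l$ in the field $Y_i$ is a polynomial of weighted degree at most $s_l-s_i$. Therefore $Y_i\chi=O(r^{-s_i})$ and $Y_lY_i\chi=O(r^{-2})$.

We correct the test form $\chi\omega'$ to second order, in the manner of Rumin's complex \cite{Ru}:
\begin{align*}
\Xi&=\chi\omega'-\sum_{s_i=1}(Y_i\chi)\sigma_i,\\
d\Xi&=\sum_{s_l\ge2}(Y_l\chi)\,\theta_l\wedge\omega'-\sum_{s_i=1}d(Y_i\chi)\wedge\sigma_i=O(r^{-2}).
\end{align*}
For large $r$, Stokes' theorem and \eqref{P} give
\[
cV\le\int\omega\wedge\Xi=\Big|\int P\omega\wedge d\Xi\Big|\le C\Lambda^jRr^{-2}V.
\]
Thus $\Lambda^j\ge cR$.
\end{proof}

\begin{proposition}\label{pr:III}
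If $S$ has type III, every $\Lambda$-cone on $B_R$ satisfies $\Lambda\ge ce^{cR}$.
\end{proposition}

\begin{proof}
We build an almost closed form whose integrals over many translates of one simplex alternate in sign, although the corresponding faces nearly coincide.

\textit{Step 1: affine quotients.} Call $\beta$ principal if $\s_\beta\not\subset[\n,\n]$. Since $\n$ is nilpotent, every root is a sum of principal roots. So $0$ lies in the convex hull of a minimal set of principal roots $\beta_0,\dots,\beta_j$. Here $1\le j<\dim S$, there is a relation $\sum t_i\beta_i=0$ with all $t_i>0$, and $\beta_1,\dots,\beta_j$ are linearly independent.

By Engel's theorem, there is a nonzero linear form $\theta_i$ on $\s_{\beta_i}$ that vanishes on $\s_{\beta_i}\cap[\n,\n]$ and satisfies $\theta_i([A,Y])=\beta_i(A)\theta_i(Y)$ for $A\in\q$. Extend it by zero on $\q$ and on the other root spaces. Checking on $\q$ and on $\n$ gives
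\[
\theta_i([Y,Z])=\beta_i(Y)\theta_i(Z)-\beta_i(Z)\theta_i(Y)
\]
on $\s$. Thus $(\beta_i,\theta_i)$ integrates to a homomorphism from $S$ to the affine group of the line. Its translation part $\xi_i:S\to\R$ vanishes on $Q$ and satisfies
\[
\xi_i(gg')=\xi_i(g)+e^{\beta_i(g)}\xi_i(g'),\qquad|d\xi_i|\le Ce^{\beta_i}.
\]
Choose $Y_i\in\s_{\beta_i}$ with $\theta_i(Y_i)=1$.

\textit{Step 2: the form and the simplex.} For $r\ge1$ put
\[
\psi=\cos\Big(e^{-r}\sum_{i=0}^j\xi_i\Big),\qquad n_i=\exp(\pi e^rY_i).
\]
Let $\Gamma\subset N$ be the group generated by the $n_i$, and let $\Gamma_l$ be its set of words of length at most $l$. For $g\in\Gamma$, we have $\psi(g)=\pm1$ and $\psi(gn_i)=-\psi(g)$, and $\psi$ is constant on $gQ$.

Take a fixed bump function $\chi(\beta_1,\dots,\beta_j)$ of integral one, supported where $|\beta_i|\le1$ for all $0\le i\le j$. Set
\[
\omega=\psi\,\chi\,d\beta_1\wedge\dots\wedge d\beta_j .
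\]
Then $|\omega|\le C$ and $|d\omega|\le Ce^{-r}$ on all of $S$.

Choose a subspace $\mathfrak v\subset\q$ on which $\beta_1,\dots,\beta_j$ are coordinates. The set
\[
\Delta=\{A\in\mathfrak v:\beta_i(A)\le2r\text{ for }0\le i\le j\}
\]
is a simplex of diameter $O(r)$, with faces $\Delta_i=\{\beta_i=2r\}$. For $g\in\Gamma$,
\begin{equation}\label{sign}
\int_{g\exp\Delta}\omega=\psi(g).
\end{equation}

We will use the points $g\exp(\tau\pi e^rY_i)\exp A$, where $g$ has word length at most $e^r+1$, $0\le\tau\le1$ and $A\in\Delta$. By the Baker--Campbell--Hausdorff formula in $N$, the product of the first two factors has logarithm of norm at most $Ce^{Cr}$. By (F3), all these points lie in $B_{C_1r}$. We take $r=R/C_1$.

\textit{Step 3: the faces.} Let $\eta=P\omega$ and $L=C\Lambda^{\dim S}R$. By \eqref{P}, on $B_R$ we have $|\eta|\le L$, $|d\eta|\le L$ and $|\omega-d\eta|\le Le^{-r}$. Let $p(r)$ denote a polynomial that may change from line to line. Since $\q$ is nilpotent, the derivative of $\exp$ on $\Delta$ is bounded by $p(r)$. Put $I_i(g)=\int_{g\exp\Delta_i}\eta$, with the boundary orientation. Stokes' theorem and \eqref{sign} give
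\begin{equation}\label{A}
|I_i(g)|\le Lp(r),\quad\Big|\psi(g)-\sum_iI_i(g)\Big|\le Lp(r)e^{-r}.
\end{equation}

Now consider the prism $(\tau,A)\mapsto g\exp(\tau\pi e^rY_i)\exp A$ over $[0,1]\times\Delta_i$. In the left-invariant frame, its $\tau$-derivative is $\pi e^re^{-\ad_A}Y_i$. This has norm at most $p(r)e^{-r}$, because $\beta_i(A)=2r$. So the prism and its lateral faces have volume at most $p(r)e^{-r}$. Stokes' theorem gives
\begin{equation}\label{B}
|I_i(gn_i)-I_i(g)|\le Lp(r)e^{-r}.
\end{equation}

\textit{Step 4: averaging.} The group $\Gamma$ is a quotient of a finitely generated free nilpotent group that does not depend on $r$. Hence $\#\Gamma_l\le C(1+l)^C$. By the pigeonhole principle, some $l\le e^r$ has
\[
\#\Gamma_{l+1}\le(1+Cre^{-r})\,\#\Gamma_l .
\]
Write $\operatorname{Av}$ for the mean over $g\in\Gamma_l$. Replacing $g$ by $gn_i$ changes $\operatorname{Av}(\psi I_i)$ by at most $Lp(r)e^{-r}$, by the choice of $l$ and \eqref{A}. By \eqref{B}, the same replacement reverses its sign, up to an error of the same size. Therefore $|\operatorname{Av}(\psi I_i)|\le Lp(r)e^{-r}$. Multiplying the second estimate of \eqref{A} by $\psi$ and averaging gives
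\[
1=\operatorname{Av}(\psi^2)\le C\Lambda^{\dim S}R\,p(r)e^{-r}.
\]
Since $r=R/C_1$, the claim follows.
\end{proof}

\subsection{Conditions for the existence of contracting feedback}

\begin{theorem}\label{th:main}
For a connected Lie group $G$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some plant satisfying Assumption~\ref{as} has a globally contracting feedback with linear effort.
\item[(b)] The kinematic plant has a tracking controller and a metric with the properties in Proposition~\ref{pr:build}.
\item[(c)] $G$ is contractible and its triangular model satisfies \eqref{crit}.
\end{enumerate}
Moreover, for every contractible $G$ and all $R\ge1$,
\[
\begin{array}{ll}
\Theta(R)\le C&\text{in type I},\\[2pt]
cR^{1/(2q)}\le\Theta(R)\le CR^C&\text{in type II},\\[2pt]
ce^{cR}\le\Theta(R)\le Ce^{CR}&\text{in type III}.
\end{array}
\]
\end{theorem}

\begin{proof}
We first estimate $\Theta$. Since $\Psi$ is bi-Lipschitz, we may work on $S$. Type I follows from Step~4 in the proof of Proposition~\ref{pr:build}.

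\textit{Lower bounds.} Take a field as in the definition of $\Theta(R)$, and put $h(x,\tau)=\varphi_{-\log\tau}(x)$ and $h(x,0)=o$. By \eqref{flow}, $\|\partial_xh\|\le\kappa\tau$ and $|\partial_\tau h|\le\kappa|X(x)|\le\kappa^2R$. So $h$ is a $\kappa^2$-cone, and Propositions~\ref{pr:II} and~\ref{pr:III} apply.

\textit{Upper bound in type II.} We discard the unipotent part of the action, as in \cite{Co11}, and also the bracket of $\q$. Let $S'=N\rtimes\q$, where $\q$ is a vector group and $A\in\q$ acts on $\s_\beta$ by the scalar $e^{\beta(A)}$. This group has type I. In left-invariant frames, the map $n\exp A\mapsto(n,A)$ from $S$ to $S'$ has a unipotent differential that is polynomial in $A$. Its distortion is thus at most $C(1+|A|)^C$. On $B_R$ we have $|A|\le CR^C$, so $B_R$ maps into a ball of $S'$ of radius polynomial in $R$. So does its forward orbit under the contracting field of $S'$. The distortion is polynomial in $R$ on that orbit, and pulling back the field and the metric gives the bound.

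\textit{Upper bound in type III.} In exponential coordinates, use the field $\dot Y=-Y$ and the Euclidean metric, on the star-shaped hull of $\log B_R$. We need bounds $e^{CR}$ on $Y$, on the differential $(1-e^{-\ad_Y})/\ad_Y$ of $\exp$, and on its inverse. The entries of an analytic function of a triangular matrix are sums of products of off-diagonal entries and divided differences at the diagonal entries. For $x\in B_R$, the matrices $x^{\pm1}$ have norm at most $e^{CR}$. The divided differences of $\log$ on $[e^{-CR},e^{CR}]$ are at most exponential in $R$. The same holds for $(1-e^{-z})/z$ and its reciprocal on $[-CR,CR]$. This gives the three bounds.

\textit{Equivalence.} Proposition~\ref{pr:build} shows that (c) implies (b), and (b) implies (a) on taking $x^*=o$. If (a) holds, then $G$ is contractible, and rescaling time shows that $\Theta$ is bounded. The lower bounds exclude types II and III.
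\end{proof}

\textit{Remark:} The restriction on effort cannot be dropped. On the Heisenberg group, the dilations $(x_1,x_2,x_3)\mapsto(e^{-t}x_1,e^{-t}x_2,e^{-2t}x_3)$ contract a left-invariant metric. Their speed at $(0,0,R^2)$ is $2R^2$, while the distance of that point from $o$ is of order $R$.

\subsection{Hybrid and dynamic controllers}

We now allow any controller and any connected group, and ask only for contraction up to a bounded error. Compact subgroups then play no role, but the algebraic obstruction remains.

\begin{theorem}\label{th:coarse}
Consider the regulation problem for a plant satisfying Assumption~\ref{as}. Suppose that each initial state $x$ is assigned a solution $\varphi_t(x)$, with no regularity in $x$. Suppose that $\varphi_t(o)=o$, that the inputs satisfy $|u(t)|\le C(1+|\varphi_t(x)|)$, and that for some $\lambda>0$
\begin{equation}\label{prac}
d(\varphi_t(x),\varphi_t(x'))\le Ce^{-\lambda t}d(x,x')+C
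\end{equation}
for all $x,x'$ and $t\ge0$. Then the triangular model of $G$ satisfies \eqref{crit}. Conversely, under \eqref{crit} the kinematic plant has such a family of solutions.
\end{theorem}

\begin{proof}
For $x\in B_R$ and $1\le\sigma\le R$, put $J(x,\sigma)=\varphi_t(x)$, where $\sigma=Re^{-\lambda t}$. By \eqref{prac}, $|J|\le C\sigma$. So the speed in $t$ is at most $C\sigma$, and $|\partial_\sigma J|\le C$. Therefore $d(J(z),J(z'))\le Cd(z,z')+C$ for all $z=(x,\sigma)$ and $z'$. Also $J(x,R)=x$ and $|J(x,1)|\le C$. By (F1) we get a map on $B_{cR}\times[1,R]\subset S\times\R$, with values in $S$, that has these properties up to bounded errors. We still call it $J$, and extend it to $0\le\sigma\le R+1$ by its end values.

To smooth $J$, use the left-equivariant interpolation
\[
\iota(y,y';\tau)=y\exp(\tau\log(y^{-1}y')).
\]
Let $z_1,z_2,\dots$ be a maximal $\frac12$-separated subset of the domain, which is finite. Let $\tau_i$ be translates of one bump function, equal to $1$ within distance $1$ of $z_i$ and to $0$ beyond distance $2$. Define $h_0=o$ and $h_i=\iota(h_{i-1},J(z_i);\tau_i)$, and let $h$ be the last of these maps.

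Near any $z$, some $\tau_i$ equals $1$, and then $h_i$ is the constant $J(z_i)$. Only a bounded number of later steps change the map near $z$, and each uses a point at bounded distance from $J(z)$. By equivariance and compactness, $h$ has bounded derivative and stays at bounded distance from $J$. Two more uses of $\iota$, with cutoffs in $\sigma$, arrange $h(x,0)=o$ and $h(x,R+1)=x$. Rescaling $\sigma$ gives a $C$-cone on $B_{cR}$ for all large $R$. By Propositions~\ref{pr:II} and~\ref{pr:III}, $S$ has type I.

For the converse, let the quasi-isometries send $o$ to $o$. Let $y(t)$ be the solution of the contracting field on $S$ that starts at the image of $x$. Mark the points at which its arc length is a positive integer, and map them back to $G$. Starting from $x$, follow geodesics through these points in step with the arc length of $y$, and stop at the last one. The resulting curve stays at bounded distance from the image of $y(t)$, which gives \eqref{prac}. Its speed is at most $C|\dot y|\le C|y|$, which gives the bound on $u$.
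\end{proof}

\section{Case Study: Motion Groups and a Quadrotor}

For the kinematic plant, the results give the following picture.
\begin{itemize}
\item Type I contains the $ax+b$ group, the upper triangular matrices of size at least two with positive diagonal, and the universal covers of $SE(2)$ and $SL(2,\R)$. They admit global contraction with linear effort, but not with bounded gain.
\item Every nonabelian simply connected nilpotent group has type II. Sol, with roots $\pm1$, has type III. So does $\R^3\rtimes\R^2$ with three roots that sum to zero. These groups are diffeomorphic to $\R^q$, but admit no globally contracting feedback with linear effort.
\item $SO(3)$, $SE(3)$ and $SL(3,\R)$ have models of type I, so \eqref{prac} is achievable with linear effort.
\item The Galilei group has a cocompact nonabelian nilpotent subgroup, and $\R^2\rtimes SL(2,\R)$ has a cocompact triangulable subgroup with roots $2,1,-1$. On these groups no controller achieves \eqref{prac} with linear effort.
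\end{itemize}

\subsection{The certified region of a quadrotor}

Without disturbance, the quadrotor of \cite{Lo} is
\[
\dot p=v_I,\qquad\dot v_I=g_I+f_tR_{IB}e_3,\qquad\dot R_{IB}=R_{IB}\omega_B^\wedge
\]
on $\R^6\times SO(3)$. Here gravity $g_I$ is parallel to $e_3$, and the inputs are the mass-normalized thrust $f_t$ and the body rate $\omega_B$. Restricting the attitude removes the topological obstruction, but not the one behind Theorem~\ref{th:gain}.

\begin{proposition}
Let the reference hover at the origin, and let $z$ contain the inputs with weights at least $\varrho$. Suppose \eqref{R1} and \eqref{R2} hold at $w=0$ on an open forward-invariant set. Suppose this set contains the translates of the reference along a horizontal segment of length $R$ from the origin. Then
\[
R\le3\kappa T(2+LT),\quad T=\frac{\log2\kappa}\lambda,\quad L=\frac{\sqrt{2\lambda\alpha\overline m}}\varrho .
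\]
\end{proposition}

\begin{proof}
The columns of $E$ are orthonormal, so \eqref{gain} gives $|EKv|_M\le L|v|_M$. At time $t$, perturb only the attitude, by the unit vector $\delta R_{IB}=e_3^\wedge R_{IB}$. With $\delta u=0$ this relation persists, and
\[
\delta v_I(t+\tau)=e_3\times\big(v_I(t+\tau)-v_I(t)\big).
\]
By Lemma~\ref{lem:open}, the horizontal velocity changes by at most $3\kappa$ within any time $1/L$. Starting from rest, it is at most $3\kappa(1+Lt)$. On the other hand, \eqref{flow} applied along the segment shows that the solution from its far end has $|p(T)|\le R/2$. Hence $R/2\le3\kappa(T+LT^2/2)$.
\end{proof}

For fixed $\lambda$, $\varrho$ and metric bounds, the certified gain $\alpha$ must therefore grow at least quadratically in $R$. The parameters of \cite{Lo} give $R\le4\times10^4$, which is consistent with the simulations there.

\section{Conclusion}

With a uniformly bounded metric and linear growth of drift and effort, global contraction is possible exactly on the contractible Lie groups that satisfy \eqref{crit}. On the other contractible groups, the condition number or the normalized effort must grow with the certified region, whatever network or training method is used. Requiring a bounded gain leaves only vector groups for left-invariant plants. Three questions are not settled here: the classification with no restriction on effort, sufficient conditions for general underactuated plants, and whether the tracking metric can be chosen independently of the reference.

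\end{document}
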